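# A Short Analysis of Range Counting under Metric-based Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric-based local differential privacy lets the protection of two private values depend on the distance between them. For the scaled $\mathsf L^1$-distance, Xiang, Ding, He, and Zhou gave a mechanism for $D$-dimensional range counting whose error does not depend on the domain size. Their analysis inverts an $m^D\times m^D$ matrix and follows cancellations among its rows by induction.

In this paper, we observe that each data owner's contribution to their estimate is a product of $D$ independent factors, each involving at most two reported bits. Unbiasedness and the exact variance then follow in a few lines, for every dataset, range, and privacy parameter. The calculation also repairs the original proof, which omits covariances. The stated error bound holds with a hidden constant of at most $2^D$. This constant must depend on $D$, and we determine its best value within a factor of two.

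## 1 Introduction

Differential privacy [6] limits what a statistical release can reveal about one individual. In its local model (LDP), nobody is trusted with the raw data, and every data owner randomizes her own value before reporting it. This is costly for range queries: the errors of the standard LDP mechanisms [5, 13] grow with the size of the domain.

Metric-LDP [1, 4] asks for less, by allowing distant values to be easier to tell apart than nearby ones. Xiang, Ding, He, and Zhou [15] used this freedom to remove the domain size from the error of multi-dimensional range counting.

In this paper, we give a short proof of their result, for the same encoding algorithm and the same estimator. The original analysis first sums over the data owners and then studies a linear combination of these sums, which are correlated. We sum over the owners last, so that only independent random variables are ever multiplied or added.

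### 1.1 Preliminaries

Write $[m]=\{1,\dots,m\}$, and let $\mathbb 1_{\mathsf P}$ be the indicator of a predicate $\mathsf P$.

**Definition 1** (Metric-LDP [1, 4]). Given a metric $E$ on a set $\mathcal X$, a randomized algorithm $\mathcal A$ is *$E$-LDP* if
$$\Pr[\mathcal A(x)\in S]\le e^{E(x,x')}\,\Pr[\mathcal A(x')\in S]$$
for all $x,x'\in\mathcal X$ and all events $S$.

Throughout, $\mathcal X=[m]^D$ with $m\ge2$, and the metric is $E_{\mathsf L^1}(x,x')=\epsilon\|x-x'\|_1$ with $\epsilon>0$. We put
$$\kappa=\frac{e^\epsilon+1}{e^\epsilon-1}.$$

### 1.2 Problem Statement and Our Main Results

Data owner $i\in[n]$ has a value $x_i\in[m]^D$ and sends one report $\mathcal A(x_i)$, using her own randomness. Given a range $R=[l_1,r_1]\times\dots\times[l_D,r_D]$, the collector must estimate $c(R)=\sum_i\mathbb 1_{x_i\in R}$. Dimension $d$ is called *trivial* when $[l_d,r_d]=[1,m]$, and $D_R$ counts the nontrivial dimensions.

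**Multi-dimensional range counting (Sections 3.1 and 3.2).** The main result of [15] (Proposition 4 and Theorems 1–3 in the arXiv version) says that their mechanism is $E_{\mathsf L^1}$-LDP, and that its estimate $\hat c(R)$ is unbiased with expected squared error $O(F)$, where
$$F=\kappa^{2D}\,2^{-D_R}\,(1-\kappa^{-2D})\,n .$$
Single-value frequencies are the case $R=\{x\}$, in which $D_R=D$. We prove all of these statements, compute the error exactly, and obtain
$$\mathrm E\big[(\hat c(R)-c(R))^2\big]\le CF,\qquad C=(1+\kappa^{-2})^{D_R}\le\min\{2^D,\ e^{D\epsilon^2/4}\}.$$

**The hidden constant (Section 3.3).** The proof in [15] claims this inequality with $1$ in place of $C$. That claim is false, and so is any version with an absolute constant. For every choice of parameters, we show that the worst-case error is at least $CF/2$. Our bound therefore yields the $O(F)$ statement in every regime where it is true. These regimes include fixed $D$ with arbitrary $\epsilon$, and arbitrary $D$ with $\epsilon=O(1/\sqrt D)$.

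## 2 Related Work: Range Queries and Product Estimators

**Range queries.** Mechanisms under standard LDP use hierarchies of intervals or wavelets [5, 13]. Ghazi et al. [7] use tensor products to pass from one dimension to several in the shuffle model. Under $E_{\mathsf L^1}$-LDP, the mechanism below and the insight that noise cancels inside a range are both due to [15]. We know of no other proof of its error bound.

**Products of debiased bits.** Randomized response goes back to Warner [14]. When several bits are randomized independently, the transition matrix and its inverse are Kronecker products; see Vinterbo [12] and the references there. The closest precedent for our argument is the note of Hehir [10]. He replaces matrix-inversion estimators for the OR of randomized bits by a product of debiased bits, and finds its variance by multiplying second moments. We use the same calculation, which is classical [8]. Our contribution is to put the estimator of [15] in such a form and to draw the consequences for its error.

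**Debiasing additive noise.** Hillebrand, Imola, Pagh, and Sejer [11] construct unbiased estimators for functions of a vector released with discrete Laplace noise [9], and they too work one coordinate at a time. Applied to the indicator of $R$, their method gives a different mechanism with error independent of $m$. Their general error bound carries a factor $O(1+\epsilon^{-4})^D$, so it does not give the rate $\epsilon^{-2D}$ considered here.

## 3 Multi-dimensional Range Query

**Notations.** We extend every vector $\mathbf y\in\mathbb R^m$ to position $0$ by the convention
$$\mathbf y[0]=-\mathbf y[m].$$
For $a\in[m]$, define $\mathbf b_a\in\{-1,1\}^m$ by $\mathbf b_a[k]=2\cdot\mathbb 1_{a\le k}-1$. This formula also holds at $k=0$, because $\mathbf b_a[m]=1$. Hence
$$\tfrac12\big(\mathbf b_a[r]-\mathbf b_a[l-1]\big)=\mathbb 1_{a\in[l,r]}\qquad(1\le l\le r\le m).\tag{1}$$

### 3.1 The Mechanism under E-LDP

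**Encoding algorithm $\mathcal A$.** Owner $i$ forms the vectors $\mathbf b_{x_i[1]},\dots,\mathbf b_{x_i[D]}$ and flips each of their $mD$ signs independently with probability $1/(e^\epsilon+1)$. She reports the resulting vectors $\mathbf y_{i,1},\dots,\mathbf y_{i,D}$.

**Proposition 1.** *The algorithm $\mathcal A$ satisfies $E_{\mathsf L^1}$-LDP.*

*Proof.* Before flipping, the encodings of $x$ and $x'$ differ in exactly $\|x-x'\|_1$ positions. Each of these contributes a factor of at most $e^\epsilon$ to the likelihood ratio of a report. Every other position contributes a factor of $1$. ∎

**Range query estimation.** The collector applies (1) to the reports, rescales, and multiplies over the dimensions:
$$\hat c(R)=\sum_{i=1}^n\prod_{d=1}^D Y_{i,d},\qquad Y_{i,d}=\frac\kappa2\big(\mathbf y_{i,d}[r_d]-\mathbf y_{i,d}[l_d-1]\big).\tag{2}$$

Our analysis uses only (2). To see that it concerns the estimator of [15], recall how that estimator is defined. Let $\mathbf T$ be the $m\times m$ matrix with $(\mathbf T\mathbf y)[k]=\frac12(\mathbf y[k]-\mathbf y[k-1])$. The estimate in [15] is
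$$\kappa^D\sum_{x\in R}(\mathbf T^{\otimes D}\mathbf o)[x],\qquad\text{where}\quad \mathbf o[x]=\sum_{i=1}^n\prod_{d=1}^D\mathbf y_{i,d}[x[d]].\tag{3}$$
There, $\mathbf T^{\otimes D}$ is written out as a block recursion and called $\mathbf B_{m,D}^{-1}$. (It is the inverse of their matrix $\mathbf B_{m,D}=[\mathbf b_1\cdots\mathbf b_m]^{\otimes D}$, by (1) with $l=r$.)

**Proposition 2.** *The estimates (2) and (3) are equal.*

*Proof.* A tensor power acts on each factor separately, so $(\mathbf T^{\otimes D}\mathbf o)[x]=\sum_i\prod_d(\mathbf T\mathbf y_{i,d})[x[d]]$. Since $R$ is a product set, (3) equals
$$\sum_i\prod_d\Big(\kappa\sum_{k=l_d}^{r_d}(\mathbf T\mathbf y_{i,d})[k]\Big).$$
The expression in parentheses telescopes to $Y_{i,d}$. ∎

### 3.2 Analysis of Algorithm

**Accuracy analysis.** Fix the dataset and the range. The $nD$ variables $Y_{i,d}$ are independent, since they depend on disjoint sets of flips. Put
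$$\mu_{i,d}=\mathbb 1_{x_i[d]\in[l_d,r_d]},\qquad v_d=\begin{cases}(\kappa^2-1)/2&\text{if $d$ is nontrivial,}\\ \kappa^2-1&\text{if $d$ is trivial.}\end{cases}$$

**Theorem 1** (Unbiasedness). *For every range $R$, we have $\mathrm E[\hat c(R)]=c(R)$.*

*Proof.* The random flip multiplies the mean of a sign by $1-2/(e^\epsilon+1)=1/\kappa$, so $\mathrm E[\kappa\,\mathbf y_{i,d}]=\mathbf b_{x_i[d]}$. By (1), $\mathrm E[Y_{i,d}]=\mu_{i,d}$. By independence, the $i$th term of (2) has mean $\prod_d\mu_{i,d}=\mathbb 1_{x_i\in R}$. ∎

**Theorem 2** (Range query and single-value frequency). *For every range $R$, the expected squared error is*
$$\mathrm{Var}[\hat c(R)]=\sum_{i=1}^n\Big(\prod_{d=1}^D(\mu_{i,d}+v_d)-\prod_{d=1}^D\mu_{i,d}\Big)\le CF.\tag{4}$$

*Proof.* Each $\kappa\,\mathbf y_{i,d}[k]$ has square $\kappa^2$ and mean $\pm1$, so its variance is $\kappa^2-1$. If $d$ is trivial, then $Y_{i,d}=\kappa\,\mathbf y_{i,d}[m]$. Otherwise $r_d$ and $l_d-1$ are distinct modulo $m$, so $Y_{i,d}$ is half the difference of two independent variables of this kind. In both cases $\mathrm{Var}[Y_{i,d}]=v_d$.

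Since $\mu_{i,d}^2=\mu_{i,d}$, we get $\mathrm E[Y_{i,d}^2]=\mu_{i,d}+v_d$. Moments multiply over $d$ and variances add over $i$, which gives the equality in (4).

When expanded, the $i$th summand is a polynomial in the $\mu_{i,d}$ with nonnegative coefficients. It is therefore largest when they all equal $1$. Let $\theta=(1+\kappa^{-2})/2<1$. Then $1+v_d$ is $\theta\kappa^2$ for nontrivial $d$ and $\kappa^2$ for trivial $d$, so
$$\mathrm{Var}[\hat c(R)]\le n\big(\theta^{D_R}\kappa^{2D}-1\big)\le n\,\theta^{D_R}\big(\kappa^{2D}-1\big)=CF.\tag{5}$$
∎

This completes the proof of the main result.

**Small $\epsilon$.** We have $\kappa^{-1}=\tanh(\epsilon/2)\le\min\{1,\epsilon/2\}$, which gives the bound on $C$ in Section 1.2. Also $\kappa^2-1=1/\sinh^2(\epsilon/2)\le4/\epsilon^2$, so
$$\mathrm{Var}[\hat c(R)]\le n\Big(1+\frac2{\epsilon^2}\Big)^{D_R}\Big(1+\frac4{\epsilon^2}\Big)^{D-D_R}\le e^{D\epsilon^2/2}\cdot n\Big(\frac2\epsilon\Big)^{2D}2^{-D_R}.$$
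As noted in [15], running the mechanism on $[m+1]^D$ makes $D_R=D$ for every range inside $[m]^D$. The error is then at most $e^{D\epsilon^2/2}\,n(2/\epsilon^2)^D$. This is the bound $O(n(2/\epsilon^2)^D)$ announced there for small $\epsilon$.

**Computational complexity.** Formula (2) answers a query from the stored reports in $O(nD)$ time, with no preprocessing. The on-the-fly implementation in [15] takes $O(\max(Dm^Dn,\,2^D|R|))$ time.

**Comparison to the existing analysis.** Table 1 shows what replaces each part of the original proof.

| Task | Xiang et al. [15] | This paper |
|---|---|---|
| Effect of the flips | Binomial sums over even and odd numbers of flips | Mean of one sign |
| Unbiasedness | Recursive $m^D\times m^D$ linear system and its inverse | Identity (1) |
| Single-value error | Induction on the rows of the inverse | The case $R=\{x\}$ |
| Range error | Second induction, with three cases, on sums of rows | Product of $D$ second moments |
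| Covariances | Omitted | Included in the equality (4) |

*Table 1: Summary of the two analyses.*

### 3.3 Tightness of the Error Bound

The proofs of Theorems 2 and 3 in [15] add the variances of the entries $\mathbf o[x]$ as if these entries were uncorrelated. For $D\ge2$, however, different entries can share a reported bit.

For example, let $n=1$, $D=m=2$, $e^\epsilon=3$, $x_1=(1,1)$, and $R=\{x_1\}$. Then $\kappa=2$, and $\hat c(R)$ is the sum of the four entries of $\mathbf o$. Their variances add up to $F=15/4$, whereas (4) gives $(5/2)^2-1=21/4$. In general, the factor $C$ is needed.

**Proposition 3.** *If every $x_i$ lies in $R$, then $\mathrm{Var}[\hat c(R)]\ge CF/2$.*

The proof is in Appendix A.1. Changing the mechanism cannot give $O(F)$ with an absolute constant either, because of the following standard lower bound (cf. [2, 3]), proved in Appendix A.2.

**Proposition 4.** *Let $R\ne[m]^D$. For every $E_{\mathsf L^1}$-LDP encoding algorithm and every estimator of $c(R)$, some dataset has expected squared error at least $ne^\epsilon/(1+e^\epsilon)^2$.*

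Indeed, take $\epsilon=2$ and $D_R=D$. Then $\kappa^2<2$, so $F/n\to0$ as $D\to\infty$, while the lower bound remains a fixed multiple of $n$.

**Average error.** The constant $1$ is correct on average over the $m^D$ single-value queries. Averaging (4) over them replaces each $\mu_{i,d}$ by $1/m\le1/2$, and the value of the sum at $\mu_{i,d}=1/2$ is exactly $F$. This agrees with the single-value simulations in [15], which report that average.

### 3.4 Extensions to More Complex Range Queries

**Different dimension sizes.** The arguments above treat each dimension separately. They apply to $[m_1]\times\dots\times[m_D]$ after replacing $m$ by $m_d$ in dimension $d$.

**Public weights.** Suppose owner $i$ has a public weight $w_i$ with $|w_i|\le\Delta$. Then $\sum_iw_i\prod_dY_{i,d}$ is an unbiased estimate of $\sum_iw_i\mathbb 1_{x_i\in R}$. The $i$th summand of (4) is multiplied by $w_i^2$, so the error is at most $\Delta^2CF$.

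## 4 Conclusion

The range estimator of Xiang et al. is a sum of products of independent factors. Each factor reads only the bits at the two ends of an interval, which explains why the domain size does not appear in the error. The mean and variance of one factor give the exact error of the estimator, and with it the bound of [15] with a constant that is optimal within a factor of two.

## Appendix A Missing Proofs

### A.1 Proof for Proposition 3

Let $M=\theta^{D_R}\kappa^{2D}$. When every $x_i$ lies in $R$, the first inequality in (5) is an equality, so the variance is $n(M-1)$. The AM–GM inequality gives $\theta\ge\kappa^{-1}$, and hence $M\ge\kappa^{2D-D_R}\ge\kappa^D$. Using $1+\kappa^{-D}\le2$, we obtain
$$n(M-1)\ \ge\ nM(1-\kappa^{-D})\ \ge\ \tfrac12\,nM(1-\kappa^{-2D})\ =\ \tfrac12\,CF.$$
∎

### A.2 Proof for Proposition 4

Choose $u\in R$ and $u'\in[m]^D\setminus R$ with $\|u-u'\|_1=1$, and draw the $x_i$ independently and uniformly from $\{u,u'\}$. The pairs $(x_i,\mathcal A(x_i))$ are independent, so the $x_i$ remain independent given all the reports.

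By Definition 1 and Bayes' rule, the posterior odds of $x_i=u$ lie in $[e^{-\epsilon},e^\epsilon]$ almost surely. Each $\mathbb 1_{x_i\in R}$ thus has posterior variance at least $e^\epsilon/(1+e^\epsilon)^2$, and $c(R)$ has posterior variance at least $n$ times this.

The conditional mean squared error of any estimator is at least the posterior variance. The claimed bound therefore holds on average over the random dataset, and so it holds for some dataset. ∎
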